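# Free Decompression of Normal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free decompression infers the spectrum of a large Hermitian matrix from the eigenvalues of a small random corner. We ask whether this remains possible when the eigenvalues are complex, so that the Stieltjes transform outside the spectrum no longer determines the spectral distribution. For normal matrices we prove that it does. At every compression ratio, the limiting eigenvalue distribution of a Haar-random corner determines that of the full matrix, with no assumption of smoothness or symmetry. At finite size, the eigenvalues of one $k\times k$ corner of an $n\times n$ normal contraction determine its spectral distribution to Wasserstein error $O(\log(n/k)/\log n)$. Once $n/k$ exceeds an absolute constant, this rate is optimal, even for Hermitian matrices with the whole corner observed. Without normality, recovery from the eigenvalues is impossible. The proof of recovery replaces analytic continuation in the plane by a maximum principle in three dimensions.

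## 1 Introduction

Some matrices are too large to store or to apply to a vector, and can be seen only through small submatrices. Ameli et al. (2025) call them *impalpable* and propose *free decompression* to estimate their spectra. The input is the list of eigenvalues of a random submatrix. Its Stieltjes transform is continued analytically and transported by the equation

$$\partial_t m=-m+m^{-1}\partial_z m, \tag{1}$$

which reverses the free compression of Nica and Speicher (1996). This method and its extensions (Ameli et al., 2026a,b) concern Hermitian matrices.

The question behind the method makes sense for any square matrix: *do the eigenvalues of a random corner determine the spectral distribution of the whole?* There are two reasons for doubt. First, the Stieltjes transform near infinity records only the moments $\int\zeta^j\,d\mu$, which do not distinguish a point mass at zero from the uniform law on a circle. Second, a corner of a normal matrix is usually not normal. Its eigenvalues therefore carry only part of the unitarily invariant information in it.

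The answer turns out to depend on normality. In this paper, we:

**(I)** prove that the eigenvalue distribution of a free compression determines the spectral distribution of a normal operator (Theorem 1), with a stability bound (Proposition 2);

**(II)** construct an estimator with error $O(\log(n/k)/\log n)$, and prove a matching lower bound (Theorem 2); and

**(III)** exhibit non-normal ensembles with different spectra whose corners have exactly the same joint eigenvalue law (Proposition 3).

Section 2 describes the model and earlier work. Section 3 states the uniqueness and stability results, Section 4 treats estimation, and Section 5 concludes. All proofs are in Appendices A–E.

## 2 Corners of Non-Hermitian Matrices

Let $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, and let $\mu_A$ be its empirical eigenvalue distribution. For a Haar unitary $Q$, the *corner* $A_j$ is the top-left $j\times j$ block of $Q^*AQ$. This sampling model guarantees the asymptotic freeness on which decompression rests. We know $n$ and observe the eigenvalues $\lambda_1,\dots,\lambda_k$ of $A_k$.

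Write $\alpha=k/n$ and $\beta=1-\alpha$. We fix $\theta\in(0,1)$ and assume $0<\alpha\le\theta$. Constants $c,C>0$ depend only on $\theta$. The closed unit disc is $\mathbb D$, the set of probability measures on it is $\mathcal P$, and $W_1$ is the Wasserstein distance. The norm $\|\cdot\|_p$ is that of $L^p(3\mathbb D)$.

**Hermitian matrices.** Corners are Hermitian, and compression rescales the free cumulants, so uniqueness in the limit is immediate. Kong and Valiant (2017) analyze moment methods for the related problem of covariance spectra. Li et al. (2014) and Yang (2026) prove lower bounds for sketching Schatten norms. Yang's bound covers all linear sketches, but requires a polylogarithmic compression ratio.

**$R$-diagonal matrices.** Życzkowski and Sommers (2000) found the eigenvalue law of a corner of a Haar unitary. Petz and Réffy (2005) identified its limit as a Brown measure. Campbell et al. (2024) and Kargin (2026) treat compressions of general $R$-diagonal operators, where rotational symmetry reduces the problem to one radial function.

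**Normal and general matrices.** Musco et al. (2026) estimate the spectral density of a normal matrix using products with $A$ and $A^*$. Shah (2025) bounds the pseudospectrum of a Haar corner of a general matrix. If the *entries* of a corner of a normal matrix were available, one could decompress the Hermitian parts of $e^{i\phi}A_k$ and invert a Radon transform. To our knowledge, recovery from the eigenvalues alone has not been considered.

| Class of $A$ | Corner stays in the class | Its eigenvalues determine $\mu_A$ asymptotically |
|---|---|---|
| Hermitian | yes | yes (Nica–Speicher) |
| Normal | no | yes (Theorem 1) |
| General | yes | no (Proposition 3) |

## 3 Free Decompression in the Plane

### 3.1 Tools from Potential Theory

We first need a formula for the forward map. Identify $\mathbb C$ with the plane $\eta=0$ in $\mathbb R^3=\{q=(z,\eta)\}$, and set

$$U_\mu(q)=\int\log|q-\zeta|\,d\mu(\zeta),\qquad U_A(q)=\frac1{2n}\log\det\big((A-z)^*(A-z)+\eta^2\big).$$

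The second function is the regularized determinant of Girko's Hermitization method. When $A$ is normal, $U_A=U_{\mu_A}$. For either kind of potential, define

$$M(\lambda,\rho)=\max_{|q-\lambda|\le\rho}U(q),\qquad V(\lambda)=\inf_{\rho>0}\big\{M(\lambda,\rho)-\beta\log\rho\big\}-H(\alpha), \tag{2}$$

where $\lambda\in\mathbb C$ and $H(\alpha)=-\alpha\log\alpha-\beta\log\beta$. The data enter through

$$L(\lambda)=\frac1n\sum_{i=1}^k\log|\lambda-\lambda_i|.$$

The following is proved in Appendix B.

**Proposition 1.** *For every $A$ with $\|A\|\le1$, we have $\mathbb E\|L-V_A\|_1\le Cn^{-c}$.*

**Example (unitary matrices).** Let $\mu$ be uniform on the unit circle. Then $e^{U_\mu(q)}$ is the average of the least and greatest distances from $q$ to the circle, so its level sets are confocal spheroids. This gives $e^{2M}=1+\rho^2/(1-|\lambda|^2)$ as long as $|\lambda|e^M\le1$. For $|\lambda|^2<\alpha$, it follows that

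$$V_\mu(\lambda)=-\tfrac\beta2\log(1-|\lambda|^2)-\tfrac12H(\alpha),\qquad \frac{\Delta V_\mu}{2\pi\alpha}=\frac{\beta}{\pi\alpha(1-|\lambda|^2)^2}.$$

This is the density of Życzkowski and Sommers.

### 3.2 Inverting the Compression

Our main result says that the forward map loses no information on normal matrices.

**Theorem 1.** *For each $\alpha\in(0,1)$ there is a map $\mathcal C_\alpha:\mathcal P\to\mathcal P$ with the following properties.*

*(i) Consider normal contractions with $n\to\infty$, $\mu_A\to\mu$ weakly and $k/n\to\alpha$. Then $\mu_{A_k}\to\mathcal C_\alpha\mu$ weakly in probability. The limit is the Brown measure of the compression of a normal operator with law $\mu$ by a free projection of trace $\alpha$.*

*(ii) The map $\mathcal C_\alpha$ is injective.*

Part (ii) follows from a stability estimate, proved in Appendix C.

**Proposition 2.** *If $\mu_1,\mu_2\in\mathcal P$ and $\|V_{\mu_1}-V_{\mu_2}\|_1\le\varepsilon$, where $0<\varepsilon<1$, then*

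$$W_1(\mu_1,\mu_2)\le C\,\frac{\log(1/\alpha)}{\log(1/\varepsilon)}.$$

The idea is as follows. Although $\mu\mapsto V_\mu$ is nonlinear, every $U_\mu$ solves the linear equation

$$\Delta U-\eta^{-1}\partial_\eta U=0,\qquad \eta>0, \tag{3}$$

which is Laplace's equation in hyperbolic space. Fix $\lambda$, take the ball that is optimal in (2) for $\mu_2$, and let $q$ maximize $U_{\mu_1}$ on that ball. Directly from (2),

$$(U_{\mu_2}-U_{\mu_1})(q)\le(V_{\mu_2}-V_{\mu_1})(\lambda).$$

We show that such points $q$ bound a region containing all points of large height. The maximum principle for (3) carries the inequality into that region, and there the potential determines the measure. Normality is used because $U_A$ need not solve (3) for general $A$.

### 3.3 Heuristic Motivation

This subsection relates our approach to (1) and is not used in the proofs. In Appendix A we show that deleting one random direction acts on the regularized determinant, on average, as a Laplacian. Write this determinant as $e^{2ku}$, put $t=\log k$, and keep only leading terms. The result is

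$$\partial_tu=-u-\log|\nabla u|.$$

If $u$ is harmonic in $z$ and $\partial_\eta u=0$, then $m=-2\partial_zu$ satisfies (1). Thus (1) describes those characteristics of a three-dimensional equation that remain in the plane, while formula (2) also accounts for those that leave it. Hamilton–Jacobi equations of this kind were used to compute Brown measures by Driver et al. (2022). For Hermitian compressions, Arizmendi and Johnston (2023) give a different variational formula for the logarithmic potential.

## 4 Estimating the Spectrum

### 4.1 The Optimal Rate

Propositions 1 and 2 suggest fitting the observed potential.

> **Algorithm 1 (free decompression of a normal matrix).**
>
> *Input:* $n$, the eigenvalues of $A_k$, and a fixed dense sequence in $\mathcal P$.
>
> 1. Form $L(\lambda)=n^{-1}\sum_i\log|\lambda-\lambda_i|$.
> 2. Return the first member $\hat\mu$ of the sequence for which $\|L-V_{\hat\mu}\|_1$ is within $1/n$ of its infimum over the sequence.

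**Theorem 2.** *(i) For every normal $A$ with $\|A\|\le1$ and every $1\le k\le\theta n$,*

$$\mathbb E\,W_1(\hat\mu,\mu_A)\le C\,\frac{\log(n/k)}{\log n}.$$

*(ii) There are absolute constants $c_0,c_1>0$ with the following property. If $1\le k\le c_0n$ and $\tilde\mu$ is any estimator based on all entries of $A_k$, then some Hermitian $A$ with $\|A\|\le1$ has*

$$\mathbb E\,W_1(\tilde\mu,\mu_A)\ge c_1\frac{\log(n/k)}{\log n}.$$

In particular, for $k\le\theta n$, uniformly consistent decompression is possible exactly when $k=n^{1-o(1)}$. In the range of (ii), allowing complex spectra and discarding everything except the eigenvalues costs only a constant factor.

### 4.2 Failure without Normality

**Proposition 3.** *Let $n$ be even and $1\le k<n$. There are random contractions $A^{(0)},A^{(1)}$, independent of $Q$, such that the eigenvalues of $A^{(0)}_k$ and of $A^{(1)}_k$ have the same joint law, while*

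$$(A^{(0)})^2=0,\qquad \mathbb E\,W_1(\mu_{A^{(1)}},\delta_0)\ge\tfrac1{11}\min(\alpha,\beta)^{3/2}.$$

*Hence every estimator based on the eigenvalues of $A_k$ has expected error at least $\frac1{22}\min(\alpha,\beta)^{3/2}$ on some contraction.*

## 5 Conclusion

The eigenvalues of one random corner determine the spectral distribution of a normal matrix, at the same worst-case rate as for a Hermitian matrix. The reason is a comparison principle for potentials in the half-space above the spectrum. For general matrices, the same data cannot even detect nilpotency.

**Limitations.** We treat complex Haar corners. Coordinate submatrices are covered when the law of the matrix is invariant under unitary conjugation, but not for arbitrary deterministic matrices. Algorithm 1 is a minimum-distance estimator, and we make no claim about its running time. The lower bound in Theorem 2 is proved only for $k\le c_0n$.

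## References

- Ameli, S., van der Heide, C., Hodgkinson, L., Mahoney, M. W. (2025). Spectral estimation with free decompression. arXiv:2506.11994.
- Ameli, S., et al. (2026a). Free decompression with algebraic spectral curves. arXiv:2605.03634.
- Ameli, S., et al. (2026b). Spectral estimation with deformed decompression. arXiv:2611.26945.
- Arizmendi, O., Johnston, S. (2023). Free probability via entropic optimal transport. arXiv:2309.12196.
- Campbell, A., O'Rourke, S., Renfrew, D. (2024). The fractional free convolution of R-diagonal elements and random polynomials under repeated differentiation. *IMRN*.
- Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Driver, B., Hall, B., Kemp, T. (2022). The Brown measure of the free multiplicative Brownian motion. *Probab. Theory Related Fields* 184.
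- Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.
- Fyodorov, Y., Khoruzhenko, B. (2007). On absolute moments of characteristic polynomials of a certain class of complex random matrices. *Comm. Math. Phys.* 273.
- Gorin, V., Marcus, A. (2020). Crystallization of random matrix orbits. *IMRN*.
- Kargin, V. (2026). Free compressions of R-diagonal random variables and the semigroup of Brown measures. arXiv:2604.22114.
- Kiselman, C. (1978). The partial Legendre transformation for plurisubharmonic functions. *Invent. Math.* 49.
- Kong, W., Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Li, Y., Nguyễn, H., Woodruff, D. (2014). On sketching matrix norms and the top singular vector. *SODA*.
- Meckes, E., Meckes, M. (2013). Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18.
- Musco, C., Musco, C., Shah, R., Urschel, J., West, N. (2026). Spectral density estimation for normal matrices. arXiv:2605.31430.
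- Nica, A., Speicher, R. (1996). On the multiplication of free $N$-tuples of noncommutative random variables. *Amer. J. Math.* 118.
- Petz, D., Réffy, J. (2005). Large deviation for the empirical eigenvalue density of truncated Haar unitary matrices. *Probab. Theory Related Fields* 133.
- Shah, R. (2025). The pseudospectrum of random compressions of matrices. arXiv:2501.01418.
- Voiculescu, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.
- Yang, L. F. (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
- Życzkowski, K., Sommers, H.-J. (2000). Truncations of random unitary matrices. *J. Phys. A* 33.

## Appendix A. Properties of the Potentials

Here $U$ is either $U_A$ with $\|A\|\le1$ or $U_\mu$ with $\mu\in\mathcal P$. Since $U$ increases with $|\eta|$, the maximum defining $M$ is attained on the sphere.

Fix $\lambda$ and put $X=A-\lambda$, $v=z-\lambda$ and $t=|q-\lambda|^2$. Then

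$$e^{2U_A(q)}=\det(X^*X-\bar vX-vX^*+t)^{1/n}. \tag{4}$$

By Minkowski's determinant inequality, this is concave in $(v,t)$ on $\{|v|^2\le t\}$. So is $e^{2U_\mu}$, being a geometric mean of nonnegative affine functions.

### A.1 A Mean Value Formula

For $(z,w)\in\mathbb C^2$, let $F_A(z,w)=\det((A-z)^*(A-z)+|w|^2)$, with $F_{A_0}=1$. Put

$$N_j=\binom nj^2\frac{n+1}{(j+1)(n-j+1)}.$$

Then $\log N_j=2nH(j/n)+O(\log n)$ and $|\log(N_{j+1}/N_j)|\le C\log n$.

The expected characteristic polynomial of a corner is known to be a normalized derivative of the original one (see Gorin and Marcus, 2020). The next lemma is an analogue for $F_A$, in the spirit of the duality formulas of Fyodorov and Khoruzhenko (2007).

**Lemma 1.** *The mean of $F_A$ over the sphere of radius $\rho$ about $p\in\mathbb C^2$ equals $\sum_{j=0}^nN_j\rho^{2(n-j)}\mathbb EF_{A_j}(p)$.*

*Proof.* For a $2\times2$ matrix $T$, consider $T\otimes I-\operatorname{diag}(A,A^*)$. At $T=\left(\begin{smallmatrix}z&w\\-\bar w&\bar z\end{smallmatrix}\right)$ its determinant is $F_A$. For $w\ne0$, let $G_{ab}$ be the blocks of its inverse.

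By Jacobi's identity for complementary minors, compressing $A$ to $u^\perp$ multiplies $F_A$ by $\det(u^*G_{ab}u)_{a,b=1}^2$. For a uniform unit vector $u$,

$$\mathbb E(u^*Yu)(u^*Y'u)=\frac{\operatorname{tr}Y\operatorname{tr}Y'+\operatorname{tr}YY'}{n(n+1)}.$$

Therefore

$$n(n+1)\frac{\mathbb EF_{A_{n-1}}}{F_A}=\operatorname{tr}G_{11}\operatorname{tr}G_{22}+\operatorname{tr}G_{11}G_{22}-\operatorname{tr}G_{12}\operatorname{tr}G_{21}-\operatorname{tr}G_{12}G_{21}.$$

Applying $\partial_{T_{11}}\partial_{T_{22}}-\partial_{T_{12}}\partial_{T_{21}}$ to the determinant gives $F_A$ times the same expression. This operator is $\partial_z\partial_{\bar z}+\partial_w\partial_{\bar w}=\frac14\Delta_{\mathbb R^4}$. We obtain the polynomial identity

$$\mathbb EF_{A_{n-1}}=\frac{\Delta F_A}{4n(n+1)}.$$

Now iterate, and use Pizzetti's formula: the spherical mean of a polynomial $F$ on $\mathbb R^4$ is $\sum_i\rho^{2i}\Delta^iF(p)/(4^ii!(i+1)!)$. ∎

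All terms in Lemma 1 are nonnegative. Hence, for $\eta\ge0$,

$$N_j\rho^{2(n-j)}\,\mathbb EF_{A_j}(\lambda,\eta)\le e^{2nM(\lambda,\rho+\eta)}. \tag{5}$$

The sum $Z(\lambda,\rho)=\sum_jN_j\rho^{2(n-j)}\mathbb E|\det(A_j-\lambda)|^2$ satisfies

$$\frac{e^{2nM(\lambda,\rho)}}{e(n+1)^2}\le Z(\lambda,\rho)\le e^{2nM(\lambda,\rho)}. \tag{6}$$

For the lower bound, note that on the sphere about $(\lambda,0)$ the coordinate $v$ is uniform on $\rho\mathbb D$. Shrink this disc by the factor $1/(n+1)$ toward a maximizer. By concavity of (4), $F_A$ is at least $(\frac n{n+1})^n\ge1/e$ times its maximum on the smaller disc.

### A.2 The Optimal Radius

**Lemma 2.** *The following hold.*

*(a) $\log\rho\le M(\lambda,\rho)\le\log(\rho+|\lambda|+1)$, and $M(\lambda,t\rho)\le M(\lambda,\rho)+\log t$ for $t\ge1$. Also $|M(\lambda',\rho)-M(\lambda,\rho)|\le|\lambda'-\lambda|/\rho$.*

*(b) $|M_\mu(\lambda,\rho)-M_{\mu'}(\lambda,\rho)|\le(W_1(\mu,\mu')/\rho)^{2/3}$.*

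*(c) The slope $\sigma=\rho\,\partial_\rho M\in[0,1]$ exists, is continuous in $(\lambda,\rho)$, and is nondecreasing in $\rho$. In particular, $\rho$ is optimal in (2) exactly when $\sigma=\beta$. Moreover,*

$$\sigma\ge1-\frac{e(|\lambda|+1)}\rho,\qquad M(\lambda,\rho e^t)\le M(\lambda,\rho)+\sigma t+\frac{t^2}4\quad(t\in\mathbb R).$$

*(d) $V$ is subharmonic, and $\|V\|_2\le C$.*

*(e) Let $\beta_0=(1-\theta)/2$ and $\mathcal E_\delta=\{\lambda:\sigma(\lambda,\delta)\ge\beta_0\}$. For $\delta\le\delta_0(\theta)$, the $3\delta$-neighborhood of $\mathcal E_\delta$ lies in $2\mathbb D$ and has area at most $C\delta^{2\beta_0}$.*

*(f) The map $(\mu,\alpha)\mapsto V_\mu\in L^1(3\mathbb D)$ is continuous.*

*Proof.* (a) The first bounds are immediate. Maximizing over $v$ preserves the concavity in (4), so $e^{2M}$ is a nonnegative concave function of $\rho^2$. This gives the second claim. The third follows from it and the inclusion of balls.

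(b) At height at least $h$, the function $\zeta\mapsto\log|q-\zeta|$ is $1/(2h)$-Lipschitz. Replacing $\eta$ by $\sqrt{\eta^2+h^2}$ gives

$$M_\mu(\lambda,\rho)\le M_{\mu'}\big(\lambda,\sqrt{\rho^2+h^2}\big)+\frac{W_1}{2h}\le M_{\mu'}(\lambda,\rho)+\frac{h^2}{2\rho^2}+\frac{W_1}{2h}.$$

Take $h^3=W_1\rho^2$.

(c) The function $\log Z(\lambda,|e^s|)$ is plurisubharmonic in $(\lambda,s)\in\mathbb C^2$, because $Z$ is an integral of squared moduli of holomorphic functions. Replace $A$ by a direct sum of many copies of itself, which leaves $M$ unchanged. By (6), $M(\lambda,|e^s|)$ is a uniform limit of plurisubharmonic functions, so it is plurisubharmonic. By (b), this extends from normal matrices to all $\mu\in\mathcal P$.

In particular, $M$ is convex in $\log\rho$. Concavity of $e^{2M}$ in $\rho^2$ orders the one-sided derivatives in the opposite way, so they agree. Derivatives of a continuous family of differentiable convex functions are jointly continuous.

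The bound on $\sigma$ follows from $\sigma\ge M(\lambda,\rho)-M(\lambda,\rho/e)$ and (a). The tangent line to $e^{2M}$ and Hoeffding's lemma give

$$M(\lambda,\rho e^t)-M(\lambda,\rho)\le\tfrac12\log(1-\sigma+\sigma e^{2t})\le\sigma t+t^2/4.$$

(d) Since $M\ge\max\{U(\lambda,0),\log\rho\}$, we have

$$\alpha U(\lambda,0)-\log2\le V(\lambda)\le\log(|\lambda|+2).$$

Here $U(\cdot,0)$ is the logarithmic potential of a measure in $\mathcal P$, which gives the $L^2$ bound. Subharmonicity follows from the minimum principle of Kiselman (1978): if a plurisubharmonic function on $\mathbb C^2$ does not depend on $\operatorname{Im}s$, its infimum over $s$ is subharmonic or identically $-\infty$.

(e) Let $\lambda\in\mathcal E_\delta$ and $|\lambda'-\lambda|\le3\delta\le1$. By (a) and (c),

$$U(\lambda',0)\le M(\lambda,3\delta)\le\log3+M(\lambda,1)+\beta_0\log\delta.$$

Thus $|\lambda'|-1\le e^{U(\lambda',0)}\le3(|\lambda'|+3)\delta^{\beta_0}$. For small $\delta$, this forces $|\lambda'|\le2$ and $e^{-U(\lambda',0)}\ge\delta^{-\beta_0}/15$.

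By Jensen's inequality, $e^{-U(\lambda',0)}$ is at most an average of functions $|\lambda'-\zeta|^{-1}$. Its integral over any set of area $a$ is therefore at most $2\sqrt{\pi a}$. The area bound follows.

(f) Consider two nearby pairs $(\mu,\alpha)$ and $(\mu',\alpha')$. For $\lambda\in3\mathbb D$ outside their two sets $\mathcal E_\delta$, both infima are attained in $[\delta,11/\min(\alpha,\alpha')]$, where (b) applies. On the exceptional sets use (d), (e) and Cauchy–Schwarz, and then let $\delta\to0$. ∎

## Appendix B. Proof of Proposition 1

We use two published inequalities.

- **Carbery and Wright (2001, Theorem 8).** A nonzero real polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\mathbb P(|f|\le t\,\mathbb E|f|)\le Cd\,t^{1/d}$.
- **Meckes and Meckes (2013).** If $f$ is $\ell$-Lipschitz on the $n\times n$ unitary group in Hilbert–Schmidt norm, then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-nt^2/(12\ell^2)}$.

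The next lemma replaces the usual least singular value estimate. It says that deleting $r$ random directions removes the effect of the $r$ smallest singular values.

**Lemma 3.** *Let $Y$ have size $l=k+r\le n$, with $r\ge1$ and singular values $s_1\ge\dots\ge s_l$. With probability at least $1-C/n$, its Haar corner satisfies $|\det Y_k|\ge n^{-7r}s_1\cdots s_k$.*

*Proof.* Assume $s_k>0$. Let $G,G'$ be independent $l\times r$ standard complex Gaussian matrices, and set

$$P(G,G')=\det\begin{pmatrix}Y&G\\G'^*&0\end{pmatrix}.$$

Realize $Y_k$ as the compression of $Y$ to $(\operatorname{ran}G)^\perp$. Then $|P(G,G)|=\det(G^*G)\,|\det Y_k|$.

Expand $P(G,G')=\sum c_{ab}G^a\overline{G'}^{\,b}$ over multi-indices with $|a|=|b|=r$. The top Wiener chaos component of $P(G,G)$ is $\sum c_{ab}H_{a,b}(G)$. The complex Hermite polynomials $H_{a,b}$ are orthogonal with squared norms $a!\,b!$, as are the monomials $G^a\overline{G'}^{\,b}$. Hence

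$$\mathbb E|P(G,G)|^2\ge\mathbb E|P(G,G')|^2=r!^2\sum_{|S|=k}\prod_{i\in S}s_i^2\ge(s_1\cdots s_k)^2.$$

The equality follows from the singular value decomposition and the Cauchy–Binet formula.

Apply Carbery–Wright to $|P(G,G)|^2$ with $d=4r$ and $t=n^{-8r}$. Outside probability $C/n$, we get $|P(G,G)|\ge n^{-4r}s_1\cdots s_k$. Finally, Markov's inequality gives $\det G^*G\le\|G\|_{\mathrm{HS}}^{2r}\le n^{3r}$ outside probability $1/n$. ∎

*Proof of Proposition 1.* Since $\|L\|_2,\|V\|_2\le C$, we may assume that $n$ is large. Set

$$\delta=n^{-1/12},\qquad\eta=n^{-1/3},\qquad r=\lceil n^{4/5}\rceil,\qquad l=k+r,$$

so that $1-l/n\ge\beta_0$. Fix $\lambda\in3\mathbb D\setminus\mathcal E_\delta$ and write $f_j(y)=F_{A_j}(\lambda,y)$.

By Lemma 2(c), there is $\rho\in[\delta,11n]$ with $\sigma(\lambda,\rho)=1-l/n$. Define

$$v=2nM(\lambda,\rho)-2(n-l)\log\rho-\log N_l.$$

Since $|\log\rho|\le C\log n$, we have $v\ge2nV(\lambda)-Cr\log n$.

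*Step 1. Upper bounds.* By (5) and Lemma 2(a),

$$\log\mathbb Ef_k(0)\le2nV(\lambda)+C\log n,\qquad\log\mathbb Ef_l(2\eta)\le v+4n\eta/\delta.$$

Markov's inequality gives, outside probability $C/n$,

$$L(\lambda)\le V(\lambda)+\frac{C\log n}n,\qquad\log f_l(2\eta)\le v+5n^{3/4}. \tag{7}$$

*Step 2. A lower bound on the mean.* The numbers $\pi_j=N_j\rho^{2(n-j)}\mathbb Ef_j(0)/Z(\lambda,\rho)$ form a probability vector. By (6) and Lemma 2(c),

$$\sum_j\pi_je^{2t(l-j)}=e^{-2t(n-l)}\frac{Z(\lambda,\rho e^t)}{Z(\lambda,\rho)}\le e(n+1)^2e^{nt^2/2}.$$

Taking $t=\pm n^{-1/2}$ shows that at least half the mass lies on $|j-l|\le C\sqrt n\log n$. Some such $j$ has $\pi_j\ge1/(2n+2)$, and so $\log\mathbb Ef_j(0)\ge v-C\sqrt n\log^2n$.

Cauchy interlacing for the Hermitian dilations of $A_i-\lambda$ gives $|\log f_{i+1}(\eta)-\log f_i(\eta)|\le C\log n$. Indeed, $\log(x^2+\eta^2)$ has supremum norm and total variation $O(\log n)$ on $[-4,4]$. Since $f_j(\eta)\ge f_j(0)$, we obtain

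$$\log\mathbb Ef_l(\eta)\ge v-C\sqrt n\log^2n.$$

*Step 3. Concentration.* The function $\log(x^2+\eta^2)$ is $1/\eta$-Lipschitz. By the Hoffman–Wielandt inequality, $\log f_l(\eta)$ is then $2\sqrt n/\eta$-Lipschitz in $Q$. The concentration inequality gives $\log\mathbb Ef_l(\eta)\le\mathbb E\log f_l(\eta)+C\eta^{-2}$. Applying it once more, outside probability $C/n$,

$$\log f_l(\eta)\ge v-Cn^{2/3}. \tag{8}$$

*Step 4. Removing the regularization.* Let $s_1\ge\dots\ge s_l$ be the singular values of $A_l-\lambda$. When (7) and (8) hold,

$$\sum_{i\le l}\log\frac{s_i^2+4\eta^2}{s_i^2+\eta^2}\le6n^{3/4}.$$

Each $s_i<\eta$ contributes at least $\log(5/2)$, so there are at most $r$ of them, and $s_k\ge\eta$. For $s_i\ge\eta$, the summand is at least $\log(1+\eta^2/s_i^2)$. Therefore

$$\sum_{i\le k}\log s_i^2\ge\log f_l(\eta)-6n^{3/4}-r\log17\ge v-Cr.$$

A Haar corner of $A_l-\lambda$ of size $k$ has the law of $A_k-\lambda$. Lemma 3 and (7) now give

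$$|L(\lambda)-V(\lambda)|\le Cn^{-1/5}\log n$$

outside probability $C/n$. Integrate over $\lambda$, using Cauchy–Schwarz on the bad event and on $\mathcal E_\delta$. This yields

$$\mathbb E\|L-V\|_1\le Cn^{-1/5}\log n+C(n^{-1}+\delta^{2\beta_0})^{1/2}.\qquad∎$$

## Appendix C. Stability Analysis

Subscripts $1$ and $2$ refer to $\mu_1$ and $\mu_2$. Put $D=U_2-U_1$.

### C.1 The Comparison Principle

**Lemma 4.** *If $\delta\le\delta_0$, then at every point of height $\eta\ge6/\alpha$,*

$$|D|\le\delta^{-4}\|V_1-V_2\|_1+\delta+C\delta^{2\beta_0}\log(4/\delta).$$

*Proof.* By symmetry, it suffices to bound $D$ from above. By Lemma 2(f), we may assume that both measures have finite support. We work in the closed half-space $\eta\ge0$.

*Step 1. Every point maximizes $U_1$ on a ball.* For $q\notin\operatorname{supp}\mu_1$, define

$$g(q)=\int\frac{d\mu_1(\zeta)}{|q-\zeta|^2},\qquad b(q)=\frac1{g(q)}\int\frac{\zeta\,d\mu_1(\zeta)}{|q-\zeta|^2}\in\mathbb D,\qquad r(q)=|q-b(q)|.$$

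The functions $b$ and $r$ extend continuously to the atoms, where $r=0$. The difference $|q'-\zeta|^2-|q-\zeta|^2$ is affine in $\zeta$. So Jensen's inequality gives

$$e^{2(U_1(q')-U_1(q))}\le\int\frac{|q'-\zeta|^2}{|q-\zeta|^2}\,d\mu_1=1+g(q)\big(|q'-b(q)|^2-r(q)^2\big).$$

Consequently $U_1(q)=M_1(b(q),r(q))$. Define the closed set

$$K=\{q:\ r(q)\ge\delta,\ \ \sigma_2(b(q),r(q))\ge\beta\}.$$

Since $r(q)\ge\eta$, Lemma 2(c) shows that $K$ contains every point with $\eta\ge6/\alpha$.

*Step 2. A barrier.* Let $\mathcal E_\delta$ be the exceptional set of $\mu_2$. Choose a continuous $\chi:\mathbb C\to[0,1]$ that equals $1$ within distance $2\delta$ of $\mathcal E_\delta$ and vanishes beyond distance $3\delta$. Let

$$B(z,\eta)=\int\frac{\eta^2\chi(\zeta)}{\pi(|z-\zeta|^2+\eta^2)^2}\,d^2\zeta,\qquad B(z,0)=\chi(z).$$

Direct differentiation shows that $\log|q-\zeta|$ solves (3). So does the kernel above, which equals $\frac1{2\pi}\Delta_z\log|q-\zeta|$. The function $B$ is continuous. By Lemma 2(e), $B\le C\delta^{2\beta_0}$ for $\eta\ge1$.

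Put $\Psi=D-2\log(4/\delta)B$. It now suffices to prove

$$\sup_K\Psi\le\delta^{-4}\|V_1-V_2\|_1+\delta. \tag{9}$$

Assume that the supremum is positive. On $K$, the function $\Psi$ is upper semicontinuous and tends to zero at infinity. Its maximizers therefore form a nonempty compact set. Choose a maximizer $q=(z,\eta)$ with $|z|$ largest.

*Step 3. Locating the maximizer.* We claim that there is $\lambda\in2\mathbb D$ such that, with $\rho=|q-\lambda|$,

$$U_1(q)=M_1(\lambda,\rho),\qquad\rho\ge\delta,\qquad\sigma_2(\lambda,\rho)\ge\beta, \tag{10}$$

and at least one of the two inequalities is an equality.

The choice $\lambda=b(q)$ satisfies (10). Suppose that both inequalities are strict for it. Then $K$ contains a relative neighborhood of $q$.

If $\eta>0$, the strong maximum principle for (3) makes $\Psi$ constant near $q$. This contradicts the choice of $|z|$. If $\eta=0$ and $|z|>2$, then $\Psi(\cdot,0)$ is harmonic near $z$, which gives the same contradiction.

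Hence $\eta=0$ and $|z|\le2$. Move $\lambda$ along the segment from $b(q)$ to $z$. The balls with center $\lambda$ and radius $|z-\lambda|$ decrease, and all contain $q$. So the identity in (10) persists. Stop when one of the inequalities first becomes an equality. This proves the claim.

*Step 4. Bounding the maximum.* Suppose that $\rho=\delta$. Then $\lambda\in\mathcal E_\delta$, so $\chi=1$ on the disc of radius $\delta$ about $z$. As $\eta\le\delta$, we get $B(q)\ge\delta^2/(\delta^2+\eta^2)\ge1/2$. Lemma 2(a) gives $U_1(q)\ge\log\delta$ and $U_2(q)\le\log4$. Thus $\Psi(q)\le0$, a contradiction.

Therefore $\sigma_2(\lambda,\rho)=\beta$, and $\rho$ is optimal for $\mu_2$. This gives

$$U_2(q)\le M_2(\lambda,\rho)=V_2(\lambda)+\beta\log\rho+H(\alpha).$$

For $|\lambda'-\lambda|\le\delta^2$, Lemma 2(a) gives

$$U_1(q)=M_1(\lambda,\rho)\ge M_1(\lambda',\rho)-\delta\ge V_1(\lambda')+\beta\log\rho+H(\alpha)-\delta.$$

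Hence $\Psi(q)\le D(q)\le V_2(\lambda)-V_1(\lambda')+\delta$. Average over the disc $|\lambda'-\lambda|\le\delta^2$. By subharmonicity, $V_2(\lambda)$ is at most the average of $V_2$ there. This proves (9). ∎

### C.2 Proof of Proposition 2

We may assume that $\varepsilon$ is small, because $W_1\le2$ and $\alpha\le\theta$. Lemma 4 with $\delta=\varepsilon^{1/5}$ gives $|D|\le\varepsilon^c$ at all heights $\eta\ge6/\alpha$. We convert this into closeness of moments, and then pass from moments to $W_1$, as Kong and Valiant (2017) do on the line.

Let $s=s_0\alpha^2$, where $s_0$ is a small absolute constant. Let $d$ be the largest integer with $\varepsilon^c\le s^{2d}$. It suffices to show $W_1\le C/(d+1)$, and we may assume $d\ge1$.

Fix a unit vector $\omega\in\mathbb R^2$. For $(x,y)\in[s,2s]^2$, take $q$ with $z=x\omega/(2y)$ and $|q|^2=1/y$. Then $|z|\le1$ and $\eta\ge6/\alpha$, and

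$$2D(q)=\int\log\big(1-x\langle\omega,\zeta\rangle+y|\zeta|^2\big)\,d(\mu_2-\mu_1).$$

On this square, the Taylor polynomial of degree $2d$ in $(x,y)$ differs from $2D$ by at most $(4s)^{2d}$. It is therefore bounded by $3(4s)^{2d}$. Its coefficient of $x^j$ is $-m_j/j$, where

$$m_j=\int\langle\omega,\zeta\rangle^j\,d(\mu_2-\mu_1).$$

A polynomial of degree $N$ that is bounded by $1$ on $[1,2]^2$ has coefficients at most $C_0^N$, with $C_0$ absolute. This follows from Bernstein's growth inequality in each variable and Cauchy's estimate. After rescaling, and for $s_0$ small enough,

$$|m_j|\le3d\,(16C_0^2s)^d\le e^{-2d}\qquad(1\le j\le d).$$

This holds for every $\omega$. By Taylor's formula, the characteristic functions of $\mu_1$ and $\mu_2$ differ on $|\xi|\le d/10$ by at most

$$e^{d/10-2d}+\frac{2(d/10)^{d+1}}{(d+1)!}\le3e^{-d}.$$

Let $f$ be $1$-Lipschitz on $\mathbb D$ with $f(0)=0$. Extend it to a $1$-Lipschitz function supported in $2\mathbb D$. Fix a Schwartz function $\kappa$ of integral $1$ whose Fourier transform is supported in $|\xi|\le1/10$, and put $\kappa_d=d^2\kappa(d\,\cdot)$. Then

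$$\sup|f-f*\kappa_d|\le C/d,\qquad\Big|\int f*\kappa_d\,d(\mu_2-\mu_1)\Big|\le Cd^2e^{-d}.$$

Thus $W_1\le C/d$. ∎

## Appendix D. Proofs of Theorems 1 and 2(i)

*Proof of Theorem 1.* Choose $\theta>\alpha$. Every $\mu\in\mathcal P$ arises from a sequence as in (i). For any such sequence, Proposition 1 and Lemma 2(f) give $\mathbb E\|L-V_\mu\|_1\to0$.

The map $\nu\mapsto U_\nu(\cdot,0)\in L^1(3\mathbb D)$ is continuous and injective on the compact set $\mathcal P$. It is therefore a homeomorphism onto a closed set. The potential of $\mu_{A_k}$ is $nL/k$. It follows that $V_\mu/\alpha$ is the potential of a unique measure $\mathcal C_\alpha\mu\in\mathcal P$, and that $\mu_{A_k}\to\mathcal C_\alpha\mu$ in probability.

By asymptotic freeness (Voiculescu, 1991), $A_k$ converges in $*$-moments to the free compression. So for $\eta>0$, the quantity $\frac1{2k}\mathbb E\log F_{A_k}(\lambda,\eta)$ converges to the regularized potential $u(\lambda,\eta)$ of that operator. For almost every $\lambda\in3\mathbb D$, the bound $F_{A_k}(\lambda,\eta)\ge F_{A_k}(\lambda,0)$ and (5) give

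$$V_\mu(\lambda)\le\alpha u(\lambda,\eta)\le M_\mu(\lambda,\rho+\eta)-\beta\log\rho-H(\alpha).$$

Let $\eta\downarrow0$ and optimize over $\rho$. This identifies $V_\mu/\alpha$ with the potential of the Brown measure, and proves (i).

If $\mathcal C_\alpha\mu_1=\mathcal C_\alpha\mu_2$, then $\|V_{\mu_1}-V_{\mu_2}\|_1=0$. Letting $\varepsilon\to0$ in Proposition 2 proves (ii). ∎

*Proof of Theorem 2(i).* Since $A$ is normal, $V_A=V_{\mu_A}$. By Lemma 2(f) and the definition of $\hat\mu$,

$$\|V_{\hat\mu}-V_{\mu_A}\|_1\le2\|L-V_A\|_1+1/n.$$

By Proposition 1 and Markov's inequality, there is $c'>0$ such that the right side is at most $n^{-c'}$ outside probability $Cn^{-c'}$. Apply Proposition 2 on this event, and the bound $W_1\le2$ on its complement. ∎

## Appendix E. Lower Bounds

### E.1 Proof of Theorem 2(ii)

Spectra built from Chebyshev roots appear in Kong and Valiant (2017). Bounding total variation along a moment-preserving path is the strategy of Yang (2026). Here we write the derivative along such a path explicitly. All constants in this subsection are absolute.

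*Step 1. The path.* Let $d=\lceil8\log n/\log(n/k)\rceil$ and $p=\lfloor n/(4d)\rfloor$. For small $c_0$ we have $\log n/\log(n/k)\le1+\log k\le k$. Hence $d\le8k$ and $p\ge n/(8d)$.

For $|t|\le1/2$, let $\zeta_1<\dots<\zeta_d$ be the roots of $T_d(4\zeta-3)=t$, where $T_d$ is the Chebyshev polynomial. They lie in $[1/2,1]$ and satisfy

$$\dot\zeta_a=\frac{2\cdot8^{-d}}{\prod_{b\ne a}(\zeta_a-\zeta_b)}.$$

Let $A(t)$ be diagonal, with each $\zeta_a$ repeated $p$ times and all other entries zero.

The roots move monotonically through disjoint intervals. The set $\{|T_d|\le1/2\}$ has length at least $2/3$: in the angle variable it consists of the middle thirds of $d$ equal intervals, and sine is concave on $[0,\pi]$. Therefore

$$W_1(\mu_{A(-1/2)},\mu_{A(1/2)})\ge\frac p{6n}\ge\frac1{48d}. \tag{11}$$

*Step 2. Differentiating the law.* Let $G$ be an $n\times k$ standard complex Gaussian matrix. Since $G(G^*G)^{-1/2}$ is a Haar frame, the corner is a function of $Y_t=(G^*G,G^*A(t)G)$.

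For Hermitian $B_0,B_1$, put $R(\zeta)=(I-iB_0-i\zeta B_1)^{-1}$. The characteristic function of $Y_t$ at $(B_0,B_1)$ is

$$\varphi_t=\det R(0)^{n-dp}\prod_a\det R(\zeta_a)^p.$$

With $J=iB_1R(0)$, the matrices $C_a=iB_1R(\zeta_a)=J(I-\zeta_aJ)^{-1}$ commute. Partial fractions give

$$\frac{\dot\varphi_t}{\varphi_t}=p\sum_a\dot\zeta_a\operatorname{tr}C_a=2p\,8^{-d}\operatorname{tr}\prod_aC_a. \tag{12}$$

Also, $\zeta_aC_a=R(0)^{-1}(R(\zeta_a)-R(0))$.

*Step 3. Representing the derivative.* Let $W_a$ be the $k\times k$ Gram matrix of the $p$ rows of $G$ with eigenvalue $\zeta_a$. Split the rows with eigenvalue zero into $d$ groups of size $p$ and a last group of size $p_0=n-2dp\ge n/2$. Call their Gram matrices $W'_1,\dots,W'_d$ and $W_0$.

Put $\Xi_a=(W_a-W'_a)/p$ and $s=p_0-k$. For small $c_0$, we have $s\ge n/4\ge2d$. Let permutations act on $(\mathbb C^k)^{\otimes d}$ by permuting the factors, and let $\#\pi$ denote the number of cycles of $\pi$. Let $\mathcal Z$ be the average of all $d$-cycles, and set

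$$\Theta=\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\,s^{\#\pi}\,\pi\,(W_0^{-1})^{\otimes d},$$

$$S_t=\frac{2p\,8^{-d}}{\prod_a\zeta_a}\operatorname{tr}\big(\mathcal Z\,\Theta\,(\Xi_1\otimes\dots\otimes\Xi_d)\big).$$

Write $\tilde{\mathbb E}$ for expectation with the complex weight $e^{i\langle(B_0,B_1),Y_t\rangle}/\varphi_t$. This weight factorizes over the groups of rows, and $\tilde{\mathbb E}\,\Xi_a=R(\zeta_a)-R(0)$.

The density of $W_0$ is proportional to $\psi(W)e^{-\operatorname{tr}W}$, where $\psi=(\det W)^s\mathbf 1_{W>0}$ is of class $C^d$. Differentiation in Hermitian directions $X_1,\dots,X_d$ gives

$$\partial_{X_1}\cdots\partial_{X_d}\psi=\psi\operatorname{tr}\big(\Theta\,(X_1\otimes\dots\otimes X_d)\big).$$

Integration by parts then yields $\tilde{\mathbb E}\,\Theta=(R(0)^{-1})^{\otimes d}$.

The trace of a $d$-cycle times a tensor product of commuting matrices is the trace of their product. By (12), $\tilde{\mathbb E}S_t=\dot\varphi_t/\varphi_t$. Integrating in $t$ and using uniqueness of Fourier transforms gives, for every Borel set $E$,

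$$\mathbb P(Y_{1/2}\in E)-\mathbb P(Y_{-1/2}\in E)=\int_{-1/2}^{1/2}\mathbb E\big[S_t\mathbf 1_{Y_t\in E}\big]\,dt. \tag{13}$$

*Step 4. Bounding $S_t$.* The entries of each $\Xi_a$ are centered and orthogonal, with variance $2/p$. Conditioning on $W_0$ gives

$$\mathbb E|S_t|\le n\,(2/p)^{d/2}\,\|\mathcal Z\|_{\mathrm{HS}}\,\mathbb E\|\Theta\|.$$

By Schur–Weyl duality, $\mathcal Z$ acts as a scalar on the component indexed by each partition $\tau$ of $d$. This component has dimension $f_\tau^2\prod_{(i,j)\in\tau}(k+j-i)/d!$, where $f_\tau$ is the dimension of the irreducible representation of $S_d$. The scalar is $\pm1/f_\tau$ for the $d$ hook shapes and zero otherwise. Hence

$$\|\mathcal Z\|_{\mathrm{HS}}^2\le d(k+d)^d/d!.$$

Next, $\|\Theta\|\le(s+d)^d\|W_0^{-1}\|^d$. Following Edelman (1988), bound $(\lambda_i-\lambda_{\min})^2$ by $\lambda_i^2$ in the joint eigenvalue density of $W_0$. This gives

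$$\mathbb P(\lambda_{\min}(W_0)\le x)\le\binom{p_0}{k-1}\frac{x^{s+1}}{(s+1)!}\le(Cx/n)^{s+1}.$$

Since $s\ge2d$, it follows that $\mathbb E\|\Theta\|\le C^d$.

Now use $pd\ge n/8$, $d!\ge(d/e)^d$ and $d\le8k$. For $c_0$ small enough,

$$\mathbb E|S_t|\le n(Ck/n)^{d/2}\le n(k/n)^{d/4}\le1/n.$$

By (13), the corners of $A(\pm1/2)$ are within $1/n$ in total variation. By (11) and the triangle inequality, the two expected errors of any estimator sum to at least $(1-1/n)/(48d)$. ∎

### E.2 Proof of Proposition 3

Let $n=2p$. Let $\Pi$ be the projection onto the first $k$ columns of $Q$, written in $p\times p$ blocks $\Pi_{ab}$. The nonzero eigenvalues of $A_k$ are those of $A\Pi$. Take an independent copy $\Pi'$ and set

$$A^{(0)}=\begin{pmatrix}0&\Pi'_{11}\\0&0\end{pmatrix},\qquad A^{(1)}=\begin{pmatrix}\Pi'_{21}&0\\0&0\end{pmatrix}.$$

The nonzero eigenvalues of the two corners are those of $\Pi'_{11}\Pi_{21}$ and $\Pi'_{21}\Pi_{11}$. Exchanging $\Pi$ and $\Pi'$ turns the second product into $\Pi_{21}\Pi'_{11}$, which has the same eigenvalues as the first. The two eigenvalue laws are therefore equal.

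To bound the spectrum of $\Pi'_{21}$, we may assume $k\le p$, replacing $\Pi'$ by $I-\Pi'$ otherwise. Write $\Pi'=G(G^*G)^{-1}G^*$, where $G$ is standard complex Gaussian with $p\times k$ blocks $G_1,G_2$. The nonzero eigenvalues of $\Pi'_{21}$ are those of $(G^*G)^{-1}G_1^*G_2$.

Conditioning on $G_1$ and using Bartlett's decomposition shows that $|\det G_1^*G_2|^2$ is distributed as a product of independent gamma variables. Their shapes are $p,\dots,p-k+1$ and $k,\dots,1$. A gamma variable of shape $j\ge1$ has mean logarithm at least $\log j-1$. Thus

$$\mathbb E\log|\det G_1^*G_2|^2\ge k\log(pk/e^4),\qquad\mathbb E\log\det G^*G\le k\log n.$$

The arithmetic–geometric mean inequality and Jensen's inequality now give

$$\mathbb E\,W_1(\mu_{A^{(1)}},\delta_0)\ge\frac kn\cdot\frac{\sqrt{pk}}{e^2n}\ge\frac{\alpha^{3/2}}{11}.$$

Finally, $\mu_{A^{(0)}}=\delta_0$, and any estimator based on the corner eigenvalues has the same law under both ensembles. By the triangle inequality, its two average errors sum to at least the displayed quantity. ∎
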